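# Convex Sparse Blind Deconvolution from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A sparse signal $X$ is blurred by an unknown filter $a$, and only $Y=a\star X$ is recorded. Given a rough guess $\tilde a$ of the filter, Sun and Donoho search for its inverse by solving

$$
\underset{\operatorname{supp}w\subset[-k,k]}{\text{minimize}}\ \ \sum_{t=1}^N|(w\star Y)_t|\qquad\text{subject to}\quad(\tilde a\star w)_0=1 .
$$

For Bernoulli$(p)$-Gaussian input they located a phase transition $p^\star$ in the limit $N\to\infty$. Their finite-sample guarantee asks for $N\gtrsim\kappa^2k\log(k/\delta)$, where $\kappa$ is the condition number of the filter and $\delta$ is the failure probability.

We show that the transition is already present when $N$ is a *constant multiple* of $k$. For a fixed filter with finite inverse, a fixed guess and any $p<p^\star$, the sample size that is necessary and sufficient for exact recovery is

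$$
N\asymp k\Big(1+\frac{\log(1/\delta)}{\log^2k}\Big).
$$

For $p>p^\star$ recovery fails. For filters that vary with $k$, sufficiency holds with $k$ replaced by an explicit effective length $K\le7\kappa k$.

When the error of the guess has one dominant entry, a large fixed ratio $N/k$ causes *no loss at all* in the threshold. We find the limiting shape of that transition: a Gaussian distribution function of width $N^{-1/2}$, with an explicit constant.

## 1 Introduction

### 1.1 Blind Deconvolution

Undoing an unknown blur requires some knowledge of the signal. If the signal is sparse, one can look for a filter whose output is sparse. Sun and Donoho [SD] made this a linear program by using a preliminary guess of the blur to fix the scale. Their main theorem describes the population version of the program: it returns the exact inverse filter below a density $p^\star$, and does not above it.

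### 1.2 The Promise of Short Records

The program has $2k$ free parameters. One may therefore hope that a record of length proportional to $k$ behaves like an infinite one. This paper proves that it does.

### 1.3 Translating a Population Threshold to Finite Samples

The usual route is to show that the empirical objective is uniformly close to its mean, in relative terms. That route is blocked at linear sample size. A filter of length $k$ can select any of about $k$ frequency bands, and in a few of them the record has very little energy. We prove instead a one-sided estimate in a weaker norm, which discounts narrow bands, and show that it is enough for exact recovery.

### 1.4 Prior Work

**Optimizing the output of an inverse filter.** This principle goes back to Wiggins [Wi] and Donoho [Do]. Linearly constrained $\ell_1$ versions were used by Spielman, Wang and Wright [SWW] for dictionary learning, and by Wang and Chi [WC] for multichannel deconvolution. The closest work is [SD], from which we take the program, the change of variable and the threshold. Its Theorem 4 is the best finite-sample guarantee we know for this program. The dual norm that defines the threshold appears earlier in Wu and Yu [WY]. For short *forward* filters, Zhang, Kuo and Wright [ZKW] analyze a nonconvex method with polynomial sample size.

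**Identifying systems under sparse disturbances.** Xu, Bai and Cho [XBC] study $\ell_1$ regression with a random Toeplitz design of fixed order. Kim and Lavaei [KL] and Poe et al. [PTHV] give exact recovery results for fully observed vector systems with sparse inputs. These works do not address the threshold $p^\star$.

**Random Toeplitz matrices.** Onatski and Kargin [OK] proved that the smallest singular value of a normalized Gaussian Toeplitz matrix tends to zero at every fixed aspect ratio. This is the obstruction described in §1.3. Our lower bound on the failure probability uses their idea of aiming a narrow-band filter at a spectral gap.

**Borrowed tools.** Lemma 5.1 uses a known derivative formula for model spaces; see Baranov and Zarouf [BZ]. Treating spread and concentrated vectors separately follows Rudelson and Vershynin [RV]. Our use of Jensen's inequality comes from proofs of the Logvinenko–Sereda theorem [HJ]. Pairing an approximate dual certificate with an injectivity bound follows Gross [Gr]. The main new ingredient is Proposition 7.1.

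### 1.5 Mathematical setup

**Sequences and transforms.** Sequences are indexed by $\mathbb Z$, $e_j$ is the unit sequence at $j$, and $[N]=\{1,\dots,N\}$. We write $\hat b(\omega)=\sum_jb_je^{ij\omega}$. On $\mathbb T=\mathbb R/2\pi\mathbb Z$, integrals, norms, convolutions $*$ and measures $|E|$ use normalized Lebesgue measure.

**Observation model.** We assume the following.

- **A1.** $a\in\ell_1$ is real, $\hat a$ has no zero, and $h=a^{-1}$ is supported in $[-k,k]$, where $k\ge1$.
- **A2.** $Y=a\star X$ and $X_t=I_tG_t$, with $I_t\sim\text{Bernoulli}(p)$ and $G_t\sim N(0,1)$ all independent.
- **A3.** $\tilde a\in\ell_1$ is real, and $u_j=(\tilde a\star h)_{-j}$ satisfies $u_0=1$ and $\Delta:=\max_{j\ne0}|u_j|<1$.

A3 fixes the shift and scale of $h$, and makes $h$ feasible for the program in the abstract. Let $\mathsf{Rec}$ be the event that $h$ is the only minimizer. Let $\mathsf{Fail}$ be the event that no minimizer is a multiple of a shift of $h$.

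**The population threshold.** Put $u'=u-e_0$. With the first supremum taken over finitely supported $b\ne0$, define

$$
\rho_p(v)=\sup_b\frac{p\langle v,b\rangle}{\mathbb E\|b\cdot I\|_2},\qquad p^\star=\sup\{p\in(0,1):\rho_p(u')<1-p\}.
$$

In the notation of [SD], $\rho_p(u')=p/\mathrm{val}(Q_1(\tilde e'))$, so $p^\star$ is their threshold. Jensen's inequality gives $p\|b\|_2\le\mathbb E\|b\cdot I\|_2\le\sqrt p\|b\|_2$. Also, for $p'<p$, a Bernoulli$(p')$ sequence is a thinning of a Bernoulli$(p)$ sequence. These two facts give

$$
\max(\|v\|_\infty,\sqrt p\|v\|_2)\le\rho_p(v)\le\|v\|_2,\qquad \tfrac{p'}p\rho_p(v)\le\rho_{p'}(v)\le\rho_p(v).\tag{1}
$$

In particular, $\rho_p(v)$ is continuous and nondecreasing in $p$.

**The effective length.** View $\hat h$ as a Laurent polynomial in $z=e^{i\omega}$, with nonzero roots $\beta_1,\dots,\beta_d$. Then $d\le2k$. Set

$$
K=2k+1-d+\max_{|z|=1}\sum_{i=1}^d\frac{\big|1-|\beta_i|^2\big|}{|z-\beta_i|^2}.
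$$

With $\kappa=\max|\hat a|/\min|\hat a|$, we show in §5 that

$$
2k+1\le K\le2k+1+2d\kappa\le7\kappa k.\tag{2}
$$

For a fixed filter, $K=2k+O(1)$.

## 2 Main Results Overview

### 2.1 Main Result 1: The Phase Transition at Linear Sample Size

**Theorem 1 (Recovery up to the population threshold).** For every $\varepsilon>0$ and $R\ge1$ there are $C,c>0$, depending only on $\varepsilon$ and $R$, with the following property. Assume A1–A3, $\|u\|_1\le R$ and $\varepsilon\le p\le p^\star-\varepsilon$. If $N\ge CK$, then

$$
\mathbb P(\mathsf{Rec})\ge1-\exp\Big(-c\,\frac{N\log^2K}{K}\Big).
$$

In words, *a bounded number of samples per unit of effective length reaches any given density below $p^\star$.*

Compared with $\kappa^2k\log(k/\delta)$, the factor $\log k$ disappears and the cost of confidence is divided by $\log^2K$. The factor $\kappa^2$ becomes at most $\kappa$, and for a fixed filter it leaves the leading term altogether.

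### 2.2 Main Result 2: Matching Converses

**Theorem 2 (Sample size, error exponent and threshold are sharp).** Fix $a$, $\tilde a$ and $p\in(0,1)$ satisfying A1–A3. There are $k_0,C,c>0$ such that for all $k\ge k_0$:

- (a) if $N<2k$, then $\mathbb P(\mathsf{Rec})=0$;
- (b) if $N\ge2k$, then $\mathbb P(\mathsf{Fail})\ge\exp(-CN\log^2k/k)$;
- (c) if $N\ge2k$ and $p>p^\star$, then $\mathbb P(\mathsf{Fail})\ge1-e^{-cN}$.

Theorems 1 and 2 together determine the sample complexity.

**Corollary 2.1.** Fix $a$, $\tilde a$ and $0<p<p^\star$. Uniformly in $k\ge k_0$ and $0<\delta\le1/2$, the least $N$ with $\mathbb P(\mathsf{Rec})\ge1-\delta$ is of order $k(1+\log(1/\delta)/\log^2k)$.

### 2.3 Main Result 3: Exact Location and Shape at Fixed Oversampling

In Theorem 1 the constant $C$ may grow as $p$ approaches $p^\star$. For a natural class of guesses it need not. Suppose $\Delta>0$, choose $j_1\neq0$ with $|u_{j_1}|=\Delta$, and put $u''=u'-u_{j_1}e_{j_1}$. Let $\Phi$ be the standard normal distribution function.

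**Theorem 3 (Gaussian critical window).** Fix $a$ and $\tilde a$ satisfying A1, A3 and

$$
\rho_{1-\Delta}(u'')<\Delta^2.\tag{3}
$$

This holds, for example, if $\|u''\|_2<\Delta^2$. Then $p^\star=1-\Delta$. Moreover, for each $\varepsilon>0$ there are $C,k_0$ such that, as $N\to\infty$,

$$
\sup_{k_0\le k\le N/C}\ \sup_{\varepsilon\le p\le1-\varepsilon}\left|\mathbb P(\mathsf{Rec})-\Phi\left((p^\star-p)\sqrt{\frac{2N}{\pi(1+\Delta)}}\right)\right|\longrightarrow0 .
$$

This covers the leading example of [SD], where $a=(1,s,s^2,\dots)$ with $0<|s|<1$ and $\tilde a=e_0$. There $\Delta=|s|$ and $u''=0$.

**Remark.** Condition (3) cannot be replaced by $\|u''\|_\infty\le\Delta^2$, which is proposed in [SD] as sufficient for $p^\star=1-\Delta$. By (1), $p^\star\le\|u'\|_2^{-2}$, so many small entries can make $p^\star$ arbitrarily small. Our proofs use no result of [SD].

## 3 Technical Overview and Proof Sketch

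- **Change of variable.** Recovery is equivalent to positivity of a directional derivative $\mathcal D(b)$ on the end-to-end filters $b=a\star w$ with $b_0=0$.
- **A weaker norm.** The $\ell_1$ norm of $b\star X$ on the zeros of $X$ is at least $cN\|\hat b\|_{3/2}$, simultaneously for all such $b$.
- **Flat filters.** If $\|\hat b\|_1$ is comparable to $\|\hat b\|_{3/2}$, the output has order $N$ Gaussian degrees of freedom. A net of size $e^{CK}$ is then affordable.
- **Peaked filters.** Otherwise $|\hat b|$ is large, of size about $\lambda$, on bands of total measure $\mu$. We discretize $b$ only near those bands, at cost $\lambda^{CK\mu}$. A small output forces its band-passed version into a convex set of small mean width. This has probability at most $\lambda^{-cN\mu}$.
- **An approximate certificate.** The population dual certificate leaves a sampling error that is a small multiple of $N\|\hat b\|_{3/2}$. The lower bound absorbs it.

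## 4 Conclusion

The population phase transition of convex sparse blind deconvolution governs records whose length is proportional to the filter length. For a fixed filter and guess, we have found the sample complexity and the error exponent up to constants. Under (3) we have also found the exact transition profile.

We have not tracked the dependence of the constants on $\varepsilon$ and $R$, so densities $p\to0$ are not covered. We do not determine the smallest admissible ratio $N/k$. Nor do we claim that $K$ is necessary when the filter varies with $k$.

## 5 Supplementary: Background on End-to-End Filters

Constants in §§5–6 are absolute. Put

$$
H=\{a\star w:\operatorname{supp}w\subset[-k,k]\}.
$$

Define $H^+$ in the same way with $k+\lceil C_1K\rceil$ in place of $k$. The absolute constant $C_1$ is fixed in §5.2, by an argument that involves only $H$.

Let $P$ be the Poisson kernel at radius $r=1-1/(2K)$. Then $P(\omega)\asymp K(1+K|\omega|)^{-2}$. Hence, for $g\ge0$,

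$$
(P*g)(\theta)\le C(1+K|\theta-\omega|)^2(P*g)(\omega).\tag{4}
$$

### 5.1 Technical Background: Bernstein Inequalities

**Lemma 5.1.**

- (a) For $b\in H$ there is $F$, analytic on the closed unit disc with real Taylor coefficients, such that $|F|=|\hat b|$ on the circle and $\|F'\|_s\le K\|F\|_s$ for $1\le s\le\infty$.
- (b) For $b\in H^+$ we have $|\hat b|+|\hat b'|/K\le C\,P*|\hat b|$ pointwise.
- (c) There are $g_\omega$ in the complex span of $H$ such that $b=\int\hat b(\omega)g_\omega\,d\omega$ for all $b\in H$, and $|\hat g_\omega(\theta)|^2\le CKP(\omega-\theta)$.

*Proof.* Let $\alpha_i$ be whichever of $\beta_i$ and $1/\bar\beta_i$ lies in the unit disc. Let $Q$ be the positive multiple of $\prod_i(1-\bar\alpha_iz)$ with $|Q|=|\hat h|$ on the circle. Put

$$
B(z)=z^{2k+1-d}\prod_i\frac{z-\alpha_i}{1-\bar\alpha_iz}.
$$

On the circle, $|B'|$ has maximum $K$ and mean $2k+1$, and it equals $2k+1-2\operatorname{Re}(zQ'/Q)$. Bernstein's inequality for the polynomial $Q$ now gives (2).

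Let $\mathcal H^2$ be the Hardy space. The model space $\mathcal M=\mathcal H^2\ominus B\mathcal H^2$ consists of the polynomials of degree at most $2k$ divided by $Q$. Its reproducing kernel is

$$
\mathsf k_\xi(z)=\frac{1-\overline{B(\xi)}B(z)}{1-\bar\xi z}.
$$

For $b=a\star w$, put $F=z^k\hat w/Q$ and $F_0=z^k\hat h/Q$. Both lie in $\mathcal M$, and on the circle $|F_0|=1$ and $\hat b=F/F_0$.

For $|\xi|<1$, the function $z\mathsf k_\xi^2-z(1-\bar\xi z)^{-2}$ lies in $B\mathcal H^2$. Cauchy's formula therefore gives $F'(\xi)=\langle F,z\mathsf k_\xi^2\rangle$. This extends to $|\xi|=1$ by continuity.

For $\xi=e^{i\omega}$ and $z=e^{i\theta}$, the kernel $|\mathsf k_\xi(z)|^2=|B(z)-B(\xi)|^2/|z-\xi|^2$ is symmetric. Its integral in $\theta$ is $|B'(\xi)|\le K$, so Schur's test gives (a). It is also at most $\min(CK^2,4|z-\xi|^{-2})\le CKP(\omega-\theta)$. This gives (c), with $\hat g_\omega$ the reproducing kernel of $\mathcal M/F_0$, and it gives $|F'|\le CK\,P*|F|$.

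Next, $|F(e^{i\omega})|$ is at most the mean of $|F|$ over $[\omega-1/K,\omega+1/K]$ plus $K^{-1}$ times the maximum of $|F'|$ there. By (4), $|F|\le C\,P*|F|$. Since $|F_0'|\le K$, (b) follows for $H$. Passing to $H^+$ changes $K$ and $P$ by bounded factors. ∎

By (b) and (4), there is an equispaced grid $\mathcal Z\subset\mathbb T$ of order $K$ points such that, for $b\in H^+$,

$$
\|\hat b\|_\infty\le2\max_{\mathcal Z}|\hat b|,\qquad\sum_{\mathcal Z}|\hat b|\le CK\|\hat b\|_1.\tag{5}
$$

### 5.2 Flat and Peaked Filters

For integers $n\ge1$ and $l\ge2$, let $\mathcal J_{n,l}$ be $\big(\sin(n\omega/2)/(n\sin(\omega/2))\big)^{2l}$, normalized to have integral one. It is an even nonnegative trigonometric polynomial of degree at most $ln$. Write $x=n|\omega|/2\pi$. The ratio inside the power is at least $0.95$ for $|\omega|\le1/n$, and its modulus is at most $1/(2x)$. Hence

$$
\mathcal J_{n,l}(\omega)\le\pi n\,3^{-l}x^{-4}\qquad(x\ge1).\tag{6}
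$$

Let $\vartheta\le1$ be a small absolute constant, chosen in the next proof, and put $C_1=8/\vartheta$. Let $\lambda_0$ be any sufficiently large power of two. For a power of two $\lambda\in[\lambda_0,K]$, set

$$
L=\vartheta\log\lambda\in[1,K],\qquad n=\lceil K/L\rceil .
$$

Cut $\mathbb T$ at the multiples of $2\pi/n$ into closed *cells*. A *pattern* is a pair $(\lambda,\Omega)$, where $\Omega=-\Omega$ is a union of cells whose measure $\mu$ satisfies

$$
\lambda^{-5/3}\le\mu\le2\lambda^{-11/12}.\tag{7}
$$

Let $\Omega_i$ be $\Omega$ enlarged by $i$ cells on each side. The *cutoff* of the pattern is

$$
\chi=\mathcal J_{n,l}*1_{\Omega_1},\qquad l=\lceil3\log\lambda\rceil .
$$

It is even, has degree at most $C_1K$, and satisfies $0\le\chi\le1$ and $\int\chi\le3\mu$. By (6), $\chi\ge1/2$ on $\Omega$, and $\chi\le C\lambda^{-3}x^{-3}$ at distance $2\pi x/n$ from $\Omega$ when $x\ge2$.

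Let $\mathcal F(\lambda,\Omega)$ be the set of $f\in H^+$ such that

$$
|\hat f|\ge\tfrac12\lambda^{11/12}\text{ on at least half of }\Omega,\qquad\|\hat f\|_\infty\le\lambda^2,\qquad|\hat f|\le\lambda^{-1}\text{ off }\Omega_2 .\tag{8}
$$

**Lemma 5.2 (Dichotomy).** Every $b\in H$ with $\|\hat b\|_{3/2}=1$ is of at least one of two kinds:

- *flat*: $\|\hat b\|_1\ge c_0:=\lambda_0^{-1/2}/16$;
- *peaked*: for some pattern, the sequence $f$ with $\hat f=\chi\hat b$ lies in $\mathcal F(\lambda,\Omega)$.

*Proof.* Take $F$ from Lemma 5.1(a). Put $F_r(\omega)=F(re^{i\omega})$ and $\Pi=P*|\hat b|$, so that $|F_r|\le\Pi$ and $\|\Pi\|_{3/2}\le1$. Integrating $F'$ along radii gives $\|F-F_r\|_{3/2}\le(1-r)K=1/2$.

Call $\omega$ *good* if $|F_r(\omega)|\ge\Pi(\omega)/4$. On the other points $F_r$ has $L^{3/2}$ norm at most $1/4$. So on the good points it has norm at least $1/4$, and

$$
\int_{\text{good}}\Pi^{3/2}\ge1/8 .
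$$

Let $E_\lambda$ be the symmetric set of good points where $\lambda\le\Pi<2\lambda$. Suppose $|E_\lambda|<\lambda^{-5/3}$ for every dyadic $\lambda\ge\lambda_0$. These sets then contribute at most $\sum_\lambda(2\lambda)^{3/2}\lambda^{-5/3}\le1/16$ to the integral. Thus $\lambda_0^{1/2}\int\Pi\ge1/16$, and $b$ is flat.

Otherwise $|E_\lambda|\ge\lambda^{-5/3}$ for some dyadic $\lambda\ge\lambda_0$. Since $\lambda\le\|P\|_3\le CK^{2/3}$ and $\lambda_0$ is large, $\lambda\le K$. Let $\Omega$ be the union of the cells that meet $E_\lambda$.

At $\omega\in E_\lambda$, combine Jensen's inequality $\log|F_r|\le P*\log|F|$ with $\log_+x\le x$. This gives

$$
\int P(\omega-\theta)\log_+\frac{\Pi(\omega)}{|\hat b(\theta)|}\,d\theta\le1+\log4 .
$$

A cell containing $\omega$ has measure at least $L/(2K)$, and $P(\omega-\theta)\ge cK/L^2$ on it. By Markov's inequality, $|\hat b|\ge\lambda e^{-C_0L}$ on half of the cell, where $C_0\ge1$ does not depend on $\vartheta$. Take $\vartheta=1/(12C_0)$. Then $|\hat b|\ge\lambda^{11/12}$ on half of $\Omega$. Since $\|\hat b\|_1\le1$, this proves (7) and the first part of (8).

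At distance $2\pi x/n$ from $\Omega$, Lemma 5.1(b) and (4) give $|\hat b|\le C\lambda L^2(1+x)^2$. The bounds on $\chi$ now give the rest of (8). ∎

## 6 Supplementary: Probabilistic Tools

We use Gaussian concentration, symmetrization and contraction in their standard forms [LT].

Suppose each $\xi_t$ is a function of $(X_{t-j})_{j\in J}$. Greedy colouring splits the indices $t$ into at most $|J|^2$ classes, within each of which the $\xi_t$ are independent. We use this splitting whenever we apply a subgaussian tail bound to such a sum.

### 6.1 Technical Tool: A Smoothed Spectral Norm

For $x\in\ell_2$, put

$$
x^\sharp=(P*|\hat x|^2)^{1/2},\qquad \|x\|_\sharp=\|x^\sharp\|_{12}.
$$

This is a norm. By Young's inequality and $\|P\|_6\le CK^{5/6}$,

$$
\|x\|_2\le\|x\|_\sharp\le\min\big(\|\hat x\|_{12},\,CK^{5/12}\|x\|_2\big).\tag{9}
$$

Let $1\le s\le2$. Two applications of Jensen's inequality give

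$$
\int(P*|\hat b|)^s|\hat x|^s\le\int|\hat b|^s\,(P*|\hat x|^s)\le\int|\hat b|^s(x^\sharp)^s.
$$

By Lemma 5.1(b), it follows that for $b\in H^+$

$$
\big\|(|\hat b|+|\hat b'|/K)\,\hat x\big\|_s\le C\|\hat b\,x^\sharp\|_s .\tag{10}
$$

**Lemma 6.1.** Let $x_t=v_t\xi_t$, where $v$ is a deterministic complex sequence with $\|v\|_\infty\le1$ and $\|v\|_2^2\le5N$. Suppose each $\xi_t$ is a centered function of $(X_{t-j})_{j\in J}$ bounded by one, or that $\xi=X$ and $J=\{0\}$. Then

$$
(\mathbb E\|x\|_\sharp^s)^{1/s}\le C|J|^2\sqrt N\qquad(1\le s\le N/K^{5/6}).
$$

*Proof.* First take $\xi=G$. By (9), $\|x\|_\sharp$ has mean at most $C\sqrt N$ and is a $CK^{5/12}$-Lipschitz function of $G$. Gaussian concentration bounds its $L^s$ norm by $C(\sqrt N+\sqrt sK^{5/12})\le C\sqrt N$.

The case $\xi=X$ follows by Jensen's inequality, since $X=\mathbb E[G\mid I,X]$. In the bounded case, symmetrization and contraction compare each colour class with the Gaussian case. ∎

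### 6.2 Technical Tool: Small Width Implies Small Probability

For a nonempty compact convex set $\mathcal K$, let $\mathrm w(\mathcal K)=\mathbb E\sup_{v\in\mathcal K}\langle\gamma,v\rangle$, where $\gamma$ is a standard Gaussian vector.

**Lemma 6.2.** Let $V$ be a centered Gaussian vector whose covariance has at least $n$ eigenvalues $\ge\sigma^2$. Then

$$
\mathbb P(V\in\mathcal K)\le\big(C\,\mathrm w(\mathcal K)/(\sigma n)\big)^n .
$$

*Proof.* Project onto $n$ leading eigenvectors. This does not increase the width. Urysohn's inequality [Pi1] says that a convex body has volume at most that of the ball with the same width. So the projected set has volume at most $(C\mathrm w(\mathcal K)/n)^n$. The projected vector has density at most $\sigma^{-n}$. ∎

## 7 Supplementary: A Uniform Lower Bound on the Zeros of the Signal

Let $\Lambda\subset\mathbb Z$ have one or two elements. Define

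$$
m_t=\prod_{j\in\Lambda}(1-I_{t-j}),\qquad\bar m=(1-p)^{|\Lambda|},\qquad H_\Lambda=\{b\in H:b_j=0\text{ for }j\in\Lambda\},
$$

$$
y_b=1_{[N]}\cdot(b\star X),\qquad\mathcal N(b)=\frac1N\|m\cdot y_b\|_1 .
$$

In this section $\varepsilon\le p\le1-\varepsilon$, $N\ge CK$, and constants depend only on $\varepsilon$.

*With overwhelming probability* means outside an event of probability at most $\exp(-cN\log^2K/K)$. Since $K\ge3$ and $N/K$ is large, this absorbs boundedly many events of probability $Ce^{-cN/K^{5/6}}$.

**Proposition 7.1.** With overwhelming probability, $\mathcal N(b)\ge c\|\hat b\|_{3/2}$ for all $b\in H_\Lambda$.

By homogeneity and Lemma 5.2, it is enough to treat peaked and flat filters.

### 7.1 A Regularity Event

Put $\tilde X_t=NX_t/(t+iN)$ and $\nu=1_{[N]}\cdot(m-\bar m)$. By Lemma 6.1 and Markov's inequality, the event

$$
\mathcal E=\{\|\tilde X\|_\sharp\le C\sqrt N,\ \ \|\nu\|_\sharp\le C\sqrt N\}
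$$

has overwhelming probability. We claim that on $\mathcal E$, for every $b\in H^+$,

$$
\|y_b\|_2\le C\sqrt N\|\hat b\|_\infty,\qquad\|\hat y_b\|_{4/3}\le C\sqrt N\|\hat b\|_{3/2}.\tag{11}
$$

To see this, write

$$
(b\star X)_t=\frac{t+iN}N(b\star\tilde X)_t-\frac1N\sum_jjb_j\tilde X_{t-j}.
$$

The sequences $1_{[N]}(t)$ and $1_{[N]}(t)(t+iN)/N$ have uniformly bounded variation. By M. Riesz's theorem and summation by parts, they are uniformly bounded Fourier multipliers on $L^s$ for $s=4/3$ and $s=2$. So (10) gives $\|\hat y_b\|_s\le C\|\hat b\tilde X^\sharp\|_s$. Hölder's inequality, with $3/4=2/3+1/12$ in the second case, gives (11).

### 7.2 Peaked Filters

We show that, with overwhelming probability, every peaked $b$ has $\mathcal N(b)>1$. The constants here do not depend on $\lambda_0$, which we take large in terms of them.

Fix an interval $M\subset[N]$ with $|M|\ge N/2$, at distance more than $C_1K$ from the complement of $[N]$. Fix a pattern $(\lambda,\Omega)$.

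**Step 1: a local net.** There are at most $CK\mu$ grid points in $\Omega_2$. Classify the elements of $\mathcal F(\lambda,\Omega)$ by rounding the real and imaginary parts of $\hat f$ at these points to multiples of $1/\lambda$. Choose one representative from each class. By (5) and (8), there are at most $\lambda^{CK\mu}$ representatives, and each $f$ has a representative $f^\circ$ with

$$
\|\hat f-\hat f^\circ\|_\infty\le4/\lambda .\tag{12}
$$

**Step 2: degrees of freedom.** Fix $f^\circ$ and let $V=(f^\circ\star X)|_M$. Given $I$, this is a centered Gaussian vector. We claim that, with probability at least $1-e^{-cN}$ over $I$, its covariance has at least $cN\mu$ eigenvalues $\ge c\lambda^{11/6}$.

Define $T:\mathbb R^M\to\ell_2$ by $\widehat{T\gamma}=\overline{\hat f^\circ}\,\hat\gamma$, and let $D_I=\operatorname{diag}(I_t)$. The covariance of $V$ is $T^\top D_IT$. Define $T_0$ in the same way from $\hat f^\circ1_{\Omega_2}$. By (8), $\|T-T_0\|\le1/\lambda$.

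Let $E$ be the part of $\Omega$ where $|\hat f^\circ|\ge\lambda^{11/12}/2$. Let $\mathcal S$ be the matrix of the quadratic form $\int_E|\hat\gamma|^2$ on $\mathbb R^M$. Its eigenvalues lie in $[0,1]$, and its trace is at most $N\mu$. Cut $\Omega$ into at most $CN\mu$ arcs $\mathcal A$ of length at most $1/N$. By Cauchy–Schwarz and $|E|\ge\mu/2$,

$$
\operatorname{tr}\mathcal S^2=\iint_{E\times E}|\hat1_M(\omega-\theta)|^2\ge cN^2\sum_{\mathcal A}|E\cap\mathcal A|^2\ge cN\mu .
$$

Hence $\mathcal S$ has $n_1\ge cN\mu$ eigenvalues $\ge c$, and $T_0$ has $n_1$ singular values $\ge c\lambda^{11/12}$.

Let $U$ be the orthogonal projection onto the corresponding left singular vectors. Their Fourier transforms vanish off $\Omega_2$, so $U_{tt}\le|\Omega_2|\le5\mu$, while $\sum_tU_{tt}=n_1$. Hoeffding's inequality gives

$$
\mathbb P\Big(\sum_tI_tU_{tt}<pn_1/2\Big)\le\exp\big(-p^2n_1/(10\mu)\big)\le e^{-cN}.
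$$

Outside this event, $D_IUD_I$ has trace at least $pn_1/2$, rank at most $n_1$ and norm at most one. So at least $pn_1/4$ of its eigenvalues are $\ge p/4$. Now $D_IT_0T_0^\top D_I\succeq c\lambda^{11/6}D_IUD_I$, and replacing $T_0$ by $T$ moves each singular value by at most $1/\lambda$. The claim follows.

**Step 3: a convex trap.** For $\gamma\in\mathbb R^M$, define $\zeta$ by $\hat\zeta=\chi\hat\gamma$. It is real and supported in $[N]$. Put

$$
\tau=\sqrt{20\mu\log\lambda},\qquad\zeta_t^+=\operatorname{sgn}(\zeta_t)(|\zeta_t|-\tau)_+ .
$$

Suppose $\mathcal E$ holds, $b$ is peaked with this pattern, and $\mathcal N(b)\le1$. Let $\hat f=\chi\hat b$ have representative $f^\circ$. Since $\chi$ is even, $\langle\gamma,f\star X\rangle=\langle\zeta,y_b\rangle$. Moreover,

$$
\bar m\langle\zeta,y_b\rangle=\langle\zeta-\zeta^+,my_b\rangle+\langle m\zeta^+,y_b\rangle-\langle\nu\zeta,y_b\rangle .
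$$

The first term is at most $\tau N$. Bound the other two by Parseval, Hölder and (11). Then replace $f$ by $f^\circ$, using (11) and (12). For every $\gamma\in\mathbb R^M$ we obtain

$$
\langle\gamma,V\rangle\le\Gamma(\gamma):=C\tau N+C\sqrt N\Big(\|\widehat{m\zeta^+}\|_4+\|\widehat{\nu\zeta}\|_4+\|\gamma\|_2/\lambda\Big).
$$

Thus $V$ lies in the compact convex set

$$
\mathcal K=\{v\in\mathbb R^M:\langle\gamma,v\rangle\le\Gamma(\gamma)\text{ for all }\gamma\}.
$$

This set depends on $I$ and on the pattern, but not on $G$.

**Step 4: the trap is narrow.** Fix $I$ with $\|\nu\|_\sharp\le C\sqrt N$, and let $\gamma$ be standard Gaussian. Then $\mathrm w(\mathcal K)\le\mathbb E_\gamma\Gamma$.

Each $\zeta_t$ has variance at most $\int\chi^2\le3\mu$. By (7), $\mathbb P(|\zeta_t|>\tau)\le2\lambda^{-10/3}\le2\mu^2$. The real and imaginary parts of $\widehat{m\zeta^+}(\omega)$ are odd Lipschitz functions of $\gamma$. Their squared gradients are at most $\#\{t:|\zeta_t|>\tau\}$, because $\gamma\mapsto\zeta$ is a contraction. The Maurey–Pisier inequality $\mathbb E|\varphi-\mathbb E\varphi|^4\le C\,\mathbb E\|\nabla\varphi\|_2^4$ for Gaussian measure [Pi2] therefore gives

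$$
\mathbb E_\gamma\|\widehat{m\zeta^+}\|_4^4\le CN^2\max_t\mathbb P(|\zeta_t|>\tau)\le CN^2\mu^2 .
$$

Next, $\widehat{\nu\zeta}(\omega)$ is a centered Gaussian with second moment at most $(\chi*|\hat\nu|^2)(\omega)$. Cells have length at least $1/K$, so $1_{\Omega_1}\le C\,P*1_{\Omega_1}$ and hence $\chi\le C\,P*\chi$. The second moment is thus at most $C\,\chi*(\nu^\sharp)^2$. By Young's inequality, this function has $L^2$ norm at most $C\mu N$. So

$$
\mathbb E_\gamma\|\widehat{\nu\zeta}\|_4^4\le CN^2\mu^2 .
$$

Since $1/\lambda\le\sqrt\mu$, we conclude that $\mathrm w(\mathcal K)\le CN\sqrt{\mu\log\lambda}$.

**Step 5: the union bound.** Suppose $I$ also satisfies the conclusion of Step 2. By Lemma 6.2 and (7), for $\lambda_0$ large,

$$
\mathbb P(V\in\mathcal K\mid I)\le\Big(\frac{C\sqrt{\log\lambda}}{\lambda^{11/12}\sqrt\mu}\Big)^{cN\mu}\le\big(C\lambda^{-1/12}\sqrt{\log\lambda}\big)^{cN\mu}\le\lambda^{-cN\mu/24}.
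$$

The exceptional probability $e^{-cN}$ in Step 2 is at most $\lambda^{-cN\mu}$, because $\mu\log\lambda\le1$.

For given $\lambda$ and $\mu$ there are at most $(e/\mu)^{n\mu}\le\lambda^{4K\mu}$ patterns, each with at most $\lambda^{CK\mu}$ representatives. As $N\ge CK$, their total contribution is at most $\lambda^{-c'N\mu}$.

Finally, $\mu\log\lambda\ge c\log^2K/K$. For $\lambda\ge\sqrt K$ this follows from $\mu\ge1/n\ge L/(2K)$. For $\lambda<\sqrt K$ it follows from $\mu\ge K^{-5/6}$. Summing over the at most $2K^2$ pairs $(\lambda,\mu)$ completes the peaked case.

### 7.3 Flat Filters

Now $\lambda_0$, and hence $c_0$, is fixed. Fix a flat $b\in H_\Lambda$ and let $\mathcal T=(b_{t-s})_{t,s\in[N]}$. Write $S_q$ for the Schatten norms.

Interpolating between $\|\mathcal T\|_{S_1}\le N\|\hat b\|_1$ and $\|\mathcal T\|\le\|\hat b\|_\infty$ gives $\|\mathcal T\|_{S_{3/2}}\le N^{2/3}$.

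For a lower bound, let $\mathrm{Fe}_N$ be the Fejér kernel. In an orthonormal basis of exponentials with frequencies $\omega+2\pi j/N$, the diagonal entries of $\mathcal T$ are values of $\mathrm{Fe}_N*\hat b$. Averaging over $\omega$ gives $\|\mathcal T\|_{S_1}\ge N\|\mathrm{Fe}_N*\hat b\|_1$. By Lemma 5.1(b),

$$
\|\mathrm{Fe}_N*\hat b-\hat b\|_1\le\|\hat b\|_1\int\mathrm{Fe}_N(\theta)\min(2,CK|\theta|)\,d\theta\le C\sqrt{K/N}\,\|\hat b\|_1 .
$$

Hence $\|\mathcal T\|_{S_1}\ge c_0N/2$.

Let $A=(m_tb_{t-s}I_s)_{t,s\in[N]}$. The variables $m_t$ and $I_s$ are independent unless $t-s\in\Lambda$, in which case $b_{t-s}=0$. So $\mathbb EA=\bar mp\,\mathcal T$, and $\mathbb E\|A\|_{S_1}\ge2c_1N$ for some $c_1>0$.

Let $n(A)$ count the singular values of $A$ that are at least $c_1$. Since $\|A\|_{S_{3/2}}\le N^{2/3}$, Hölder's inequality gives

$$
\|A\|_{S_1}\le c_1N+n(A)^{1/3}N^{2/3}.
$$

Therefore $\mathbb E\,n(A)\ge c_1^3N$. The matrix $A$ depends on at most $3N$ of the $I_s$. Changing one of them is a perturbation of rank at most three, so it changes $n(A)$ by at most three. By McDiarmid's inequality, $n(A)\ge n_0:=c_1^3N/2$ with probability at least $1-e^{-cN}$.

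Fix such an $I$. The vector $my_b\in\mathbb R^N$ is Gaussian with covariance $\succeq AA^\top$. If $\mathcal N(b)\le\eta$, then after deleting at most $n_0/2$ coordinates it lies in a cube of half-side $2\eta N/n_0$. This cube has width at most $C\eta N$.

There are at most $2^N$ choices of deleted coordinates. For each choice, interlacing leaves at least $n_0/2$ covariance eigenvalues $\ge c_1^2$. By Lemma 6.2, for a small constant $\eta$,

$$
\mathbb P(\mathcal N(b)\le\eta)\le e^{-cN}+2^N(C\eta)^{n_0/2}\le2e^{-cN}.\tag{13}
$$

On $\mathcal E$, (11) gives $|\mathcal N(b)-\mathcal N(b^\circ)|\le C\|\hat b-\hat b^\circ\|_\infty$. Round the grid values of the flat elements of $H_\Lambda$ to a small constant precision. By (5), the rescaled rounded vectors are lattice points in an $\ell_1$ ball whose radius and dimension are both $O(K)$. We thus obtain $e^{CK}$ flat representatives that determine $\mathcal N$ to within $\eta/2$ on $\mathcal E$.

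A union bound in (13) shows that, with overwhelming probability, $\mathcal N(b)\ge\eta/2$ for all flat $b\in H_\Lambda$. This proves Proposition 7.1. ∎

## 8 Supplementary: Main Result 1 and Its Proof

### 8.1 The Optimality Condition

Put $\psi=a\star w\in H$. The program minimizes $\|y_\psi\|_1$ subject to $\langle u,\psi\rangle=1$, and $h$ corresponds to $e_0$. The feasible points are $e_0+b-\langle u,b\rangle e_0$ with $b\in H_{\{0\}}$. The one-sided derivative of the objective at $b=0$ is

$$
\mathcal D(b)=\sum_{t=1}^N\Big(\operatorname{sgn}(X_t)(b\star X)_t+(1-I_t)|(b\star X)_t|-\langle u,b\rangle|X_t|\Big).
$$

The objective is convex and piecewise linear. Hence, almost surely,

$$
\mathsf{Rec}\iff\mathcal D(b)>0\text{ for all nonzero }b\in H_{\{0\}}.\tag{14}
$$

### 8.2 The Approximate Certificate

Constants now depend on $\varepsilon$ and $R$. We keep the notation of §7.

**Proposition 8.1.** Suppose $\varepsilon\le p\le1-\varepsilon$, $\|u\|_1\le R$ and $N\ge CK$. Suppose also that $v=u1_{\Lambda^c}$ satisfies $\rho_p(v)\le(1-\varepsilon)\bar m$. Let $\sigma_t$ be an odd function of $(X_{t-j})_{j\in\Lambda}$ with $|\sigma_t|\le1-m_t$. Then, with overwhelming probability, every $b\in H_\Lambda$ satisfies

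$$
\sum_{t=1}^N\Big(\sigma_t(b\star X)_t+m_t|(b\star X)_t|-\langle u,b\rangle|X_t|\Big)\ge cN\|\hat b\|_{3/2}.\tag{15}
$$

*Proof.* Normalize $\|\hat b\|_{3/2}=1$. Let $c_*$ be the constant in the lower bound of Proposition 7.1, and put $\eta=\varepsilon c_*/8$. Let $J=\{j:|v_j|>\eta^3/R^2\}$, so that $|J|\le R^3/\eta^3$.

**The certificate.** For $x\in\mathbb R^J$, the definition of $\rho_p$ gives

$$
\mathbb E|X_0|\,|\langle v,x\rangle|\le\rho_p(v)\,\mathbb E\Big|\sum_{j\in J}x_jX_{-j}\Big| .
$$

By the Hahn–Banach theorem in $L^1$, there is $\phi:\mathbb R^J\to\mathbb R$ with $|\phi|\le1-\varepsilon$ and

$$
\bar m\,\mathbb E\big[\phi((X_{-i})_{i\in J})X_{-j}\big]=v_j\,\mathbb E|X_0|\qquad(j\in J).
$$

Replacing $\phi$ by its odd part preserves these properties. Put

$$
q_t=\sigma_t+m_t\,\phi((X_{t-j})_{j\in J}),\qquad\bar J=J\cup\Lambda .
$$

Then $q_t$ is centered, $|q_t|\le1$, and $\mathbb E\,q_tX_{t-j}=v_j\mathbb E|X_0|$ for $j\in J$. The left side of (15) is at least

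$$
\varepsilon N\mathcal N(b)+\sum_{j\in J}b_j\sum_{t=1}^N\big(q_tX_{t-j}-v_j|X_t|\big)-\sum_{j\notin J}v_jb_j\sum_{t=1}^N|X_t|+W(b),
$$

where $W(b)=\sum_{t=1}^Nq_t\sum_{j\notin\bar J}b_jX_{t-j}$. By Proposition 7.1, the first term is at least $8\eta N$. We bound the other three.

**The large and small entries of $v$.** In the second term, $|b_j|\le1$ and the summands are centered and subgaussian. Its modulus is therefore at most $\eta N$, except with probability $Ce^{-cN}$.

In the third term, the Hausdorff–Young inequality gives $\|b\|_3\le1$, and the choice of $J$ gives $\|v1_{J^c}\|_{3/2}\le\eta$. Its modulus is also at most $\eta N$, except with probability $Ce^{-cN}$.

**The remainder.** We use decoupling. Let $S$ contain each integer independently with probability $1/2$. Put

$$
q^S_t=q_t1\{t\in[N],\ t-\bar J\subset S\},\qquad X^S=X1_{S^c},\qquad \ell_S(b)=\sum_tq^S_t(b\star X^S)_t.
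$$

Then $W(b)=2^{|\bar J|+1}\mathbb E_S\,\ell_S(b)$. Let $Z_S$ be the supremum of $|\ell_S(b)|$ over $b\in H$ with $\|\hat b\|_{3/2}\le1$.

Condition on $S$, $I$ and $(X_t)_{t\in S}$. This fixes $q^S$, and makes $\ell_S$ a centered Gaussian linear functional with $\mathbb E|\ell_S(b)|^2\le\|\hat b\,\widehat{q^S}\|_2^2$. By Lemma 5.1(c), $\ell_S(b)=\int\hat b(\omega)\ell_S(g_\omega)\,d\omega$ and $\mathbb E|\ell_S(g_\omega)|^2\le CK\,(q^S)^\sharp(\omega)^2$. Hölder's inequality bounds the conditional mean:

$$
\mathbb EZ_S\le\Big(\int\mathbb E|\ell_S(g_\omega)|^3d\omega\Big)^{1/3}\le C\sqrt K\,\|q^S\|_\sharp.
$$

By (10), Hölder's inequality, Lemma 5.1(b) and Young's inequality, the standard deviations are at most

$$
C\|\hat b\|_{12/5}\|q^S\|_\sharp\le C\|P\|_{4/3}\|q^S\|_\sharp\le CK^{1/4}\|q^S\|_\sharp.
$$

Apply Gaussian concentration conditionally, then Lemma 6.1 to $q^S$, and finally average over $S$. For $1\le s\le N/K^{5/6}$ we get

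$$
\Big(\mathbb E\sup_b|W(b)|^s\Big)^{1/s}\le C\big(\sqrt K+\sqrt s\,K^{1/4}\big)\sqrt N .
$$

Take $s=c'N/K^{5/6}$ with $c'$ small, and then take $N/K$ large. The right side is at most $\eta N/e$. So $\sup_b|W(b)|\le\eta N$, except with probability $e^{-s}$.

The left side of (15) is therefore at least $5\eta N$. ∎

### 8.3 Proof of Theorem 1

By monotonicity of $\rho_p$ and the definition of $p^\star$,

$$
\rho_p(u')\le1-p^\star\le1-p-\varepsilon\le(1-\varepsilon)(1-p).
$$

Apply Proposition 8.1 with $\Lambda=\{0\}$ and $\sigma_t=\operatorname{sgn}X_t$. It gives $\mathcal D(b)\ge cN\|\hat b\|_{3/2}$ on $H_{\{0\}}$, and (14) finishes the proof. ∎

## 9 Supplementary: Main Result 2 and Its Proof

Constants here depend on $a$, $\tilde a$ and $p$.

**Part (a).** The feasible set has dimension $2k$, and the objective depends on only $N$ linear forms. If $N<2k$, it is constant along a feasible line through $h$.

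**Excluding other shifts.** Let $N\ge2k$. A feasible multiple of a shift of $h$ corresponds to $\psi=e_j/u_j$ with $|j|\le2k$. Its cost is $\sum_t|X_{t-j}|/|u_j|$. Since $\Delta<1$, the following holds except with probability $Cke^{-cN}$:

$$
h\text{ costs at least }N\,\mathbb E|X_0|/2,\text{ and every other such filter costs more than }h.\tag{16}
$$

**Part (b).** Let $l=\lceil4\log k\rceil$, $n=\lfloor k/(2l)\rfloor$ and $\mathcal J=\mathcal J_{n,l}$. Its degree is at most $k/2$, so $0\le\mathcal J\le2k$. By (6), $\mathcal J\le k^{-2}$ outside an arc of length $C\log k/k$.

Since $u_0=1$, there is $\omega_0$ with $\operatorname{Re}\hat u(\omega_0)\ge1$. Define $\psi$ by

$$
\hat\psi(\omega)=\tfrac12\big(\mathcal J(\omega-\omega_0)+\mathcal J(\omega+\omega_0)\big).
$$

For large $k$ we have $\psi\in H$. By continuity of $\hat u$, we also have $\langle u,\psi\rangle\ge1/2$.

Given $I$, the covariance of $y_\psi$ is dominated by the $N\times N$ Toeplitz matrix with symbol $\hat\psi^2$. That matrix is a principal submatrix of the circulant of order $2N$ with eigenvalues $\hat\psi(\pi j/N)^2$. So all covariance eigenvalues are at most $4k^2$, and all but $n_2\le CN\log k/k$ of them are at most $k^{-4}$.

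Require each of the $n_2$ leading standardized Gaussian coordinates to have modulus at most $k^{-2}$. Apply Markov's inequality to the remaining ones. This gives

$$
\mathbb P\big(\|y_\psi\|_2^2\le6N/k^2\big)\ge\tfrac12(ck^{-2})^{CN\log k/k}\ge\exp(-CN\log^2k/k).
$$

On this event, the feasible point $\psi/\langle u,\psi\rangle$ costs at most $5N/k$. For large $k$, this and (16) imply $\mathsf{Fail}$. The probability that (16) fails is then less than half of the last bound, which proves (b).

**Part (c).** If $p>p^\star$, monotonicity gives $\rho_p(u')>1-p$. So some finitely supported $b$ with $b_0=0$ satisfies $p\langle u,b\rangle>(1-p)\mathbb E\|b\cdot I\|_2$. For large $k$ this $b$ lies in $H$, and

$$
\mathbb E\,\mathcal D(b)=N\sqrt{2/\pi}\,\big((1-p)\mathbb E\|b\cdot I\|_2-p\langle u,b\rangle\big)\le-cN .
$$

The summands of $\mathcal D(b)$ are subgaussian and finitely dependent. So $\mathcal D(b)<0$ except with probability $Ce^{-cN}$. In that case $h$ is not a minimizer, and (16) gives $\mathsf{Fail}$. ∎

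## 10 Supplementary: Main Result 3 and Its Proof

**The threshold.** Write $j=j_1$. For any $b$, put $b''=b-b_je_j$. Conditioning on $I_j$ gives

$$
\mathbb E\|b\cdot I\|_2\ge p|b_j|+(1-p)\,\mathbb E\|b''\cdot I\|_2 .
$$

Together with (1), this yields

$$
\Delta\le\rho_p(u')\le\max\big(\Delta,\ \rho_p(u'')/(1-p)\big).
$$

By (3) and monotonicity, the right side equals $\Delta$ for $p\le1-\Delta$. Hence $p^\star=1-\Delta$.

**Reduction to two directions.** The ratio $\rho_p(u'')/(1-p)^2$ is continuous and nondecreasing in $p$. By (3), there is $\varepsilon'\in(0,\varepsilon]$ such that it is at most $1-\varepsilon'$ for all $p\le p^\star+\varepsilon'$.

Take $k_0$ so large that $e_j\in H$, and recall that $K=2k+O(1)$. For $p\in[\varepsilon,1-\varepsilon]$ with $p\le p^\star+\varepsilon'$, apply Proposition 8.1 with $\varepsilon'$ and $\Lambda=\{0,j\}$, once for each of

$$
\sigma^\pm_t=\operatorname{sgn}X_t\pm(1-I_t)\operatorname{sgn}X_{t-j}.
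$$

Let $b\in H_{\{0\}}$, and choose the sign so that $b_j=\pm|b_j|$. Suppose $I_t=0$. If $I_{t-j}=1$, then

$$
|(b\star X)_t|\ge|b_j||X_{t-j}|\pm\operatorname{sgn}(X_{t-j})(b''\star X)_t .
$$

If $I_{t-j}=0$, then $(b\star X)_t=(b''\star X)_t$. Summing over $t$ and using (15), we find that with overwhelming probability

$$
\mathcal D(b)\ge|b_j|\,\mathcal D(\pm e_j)+cN\|\widehat{b''}\|_{3/2}\qquad\text{for all }b\in H_{\{0\}}.
$$

The exceptional probability tends to zero as $N\to\infty$, uniformly in $K\le N$. By (14),

$$
\mathbb P(\mathsf{Rec})=\mathbb P\big(\mathcal D(e_j)>0,\ \mathcal D(-e_j)>0\big)+o(1).\tag{17}
$$

For $p>p^\star+\varepsilon'$, the probability on the right is still an upper bound for $\mathbb P(\mathsf{Rec})$. We show next that it tends to zero there, so (17) holds throughout. This probability does not depend on $k$.

**The central limit.** Let $\varsigma=\operatorname{sgn}u_j$ and

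$$
\xi_t^\pm=\pm\varsigma\operatorname{sgn}(X_t)X_{t-j}+(p-I_t)|X_{t-j}| .
$$

Then

$$
\mathcal D(\pm\varsigma e_j)=\sum_{t=1}^N\xi_t^\pm+(1-p\mp\Delta)\sum_{t=1}^N|X_t|+O_{\mathbb P}(1).
$$

Each $\xi_t^\pm$ has conditional mean zero given $(X_s)_{s\ne t}$. So, for either sign, these variables are centered and uncorrelated. They are $|j|$-dependent, have bounded fourth moments, and have variance $p^2+p^2(1-p)=p^2(2-p)$. By Chebyshev's inequality, $\mathbb P(\mathcal D(-\varsigma e_j)>0)\to1$ uniformly in $p\in[\varepsilon,1-\varepsilon]$.

Now take any sequence $p=p_N\in[\varepsilon,1-\varepsilon]$ with $\sqrt N(p^\star-p)\to x\in[-\infty,\infty]$. If $x=+\infty$ or $x=-\infty$, Chebyshev's inequality shows that $\mathbb P(\mathcal D(\varsigma e_j)>0)$ tends to $1$ or $0$ respectively.

If $x$ is finite, then $p\to p^\star$. The central limit theorem for $|j|$-dependent arrays gives

$$
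N^{-1/2}\mathcal D(\varsigma e_j)\ \Longrightarrow\ N\Big(xp^\star\sqrt{2/\pi},\ (p^\star)^2(1+\Delta)\Big).
$$

In every case, (17) gives $\mathbb P(\mathsf{Rec})\to\Phi\big(x\sqrt{2/(\pi(1+\Delta))}\big)$. Every sequence of admissible parameters has a subsequence of this kind, so the convergence is uniform. ∎
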